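# A SHORT CONVERGENCE PROOF FOR A SEMISMOOTH NEWTON METHOD WITH LINE SEARCH IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Gerdts, Horn and Kimmerle for the semismooth Newton method with Armijo line search. Suppose that the operator is locally Lipschitz continuous, that the method generates an infinite sequence, and that the Newton matrices have uniformly bounded inverses. Then the whole sequence converges strongly. Its limit is a solution if the step sizes are not summable, or if the operator is uniformly semismooth near the limit. If the limit is a solution at which the operator is semismooth, then full steps are eventually taken and the convergence is superlinear. We assume neither the existence of an accumulation point nor the Hadamard-like continuity conditions of the original theorems.

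## 1. Introduction

Let $Z$ be a Hilbert space with dual $Z^*$, and let $f:Z\to Z^*$ be locally Lipschitz continuous. This note concerns the solution of

$$f(\bar z)=0 \tag{1}$$

by a semismooth Newton method whose steps are damped by Armijo's rule for the squared residual.

For the local theory of such methods see [3, 7, 11]. Global convergence has been obtained by backtracking for smooth equations in finite dimensions [4], and for nonsmooth equations by line search [8], path search [2, 9] and trust regions [11]. Recent results for minimization problems in Hilbert spaces are found in [1, 12]. Wachsmuth [12] stresses that assuming a strong accumulation point is a serious restriction in infinite dimensions.

Building on [5], Gerdts, Horn and Kimmerle [6, Theorems 3.4 and 3.5] gave conditions under which an accumulation point of the damped iteration solves (1) and is approached superlinearly. Their proof differentiates the merit function by a semismooth chain rule and derives a descent property from a Hadamard-like continuity assumption. It then extracts a weakly convergent subsequence of search directions and passes to the limit in difference quotients. The rate is deduced from the local convergence theorem. We know of no other proof of these two theorems.

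We prove both theorems, under fewer hypotheses, without any of these steps; see Theorems 3.2 and 3.3. The proof rests on two observations.

- The length of a step is bounded by a fixed multiple of the decrease of the residual norm. Hence the iterates converge, and no compactness argument is needed.
- Uniform semismoothness may be applied backwards, from a trial point of the line search to the current iterate. The matrix in the remainder is then the one that defines the Newton direction. Hence generalized derivatives at different points never have to be compared.

The first observation is classical for damped Newton methods, as is the acceptance of short steps under a uniform first-order approximation; see Eisenstat and Walker [4] and Ralph [9], whose arguments are the closest to ours. The estimates for the rate are also standard, cf. [6, 8, 11]. Our contribution is the second observation and its combination with these tools. No external result is used in the proofs.

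Section 2 fixes the setting. Section 3 contains the proofs and the comparison with the statements in [6]. Section 4 illustrates the role of the hypotheses by two examples.

## 2. Semismooth Newton method

We write $\|\cdot\|$ for all norms. For nonnegative sequences, $a_k=o(b_k)$ means that for each $\varepsilon>0$ we have $a_k\le\varepsilon b_k$ for all large $k$. Fix a mapping $\partial^*f:Z\rightrightarrows\mathcal L(Z,Z^*)$ with nonempty values. The following notions are those of [6, Definition 2.1].

**Definition 2.1** (Semismoothness). Consider the estimate

$$\|f(z+s)-f(z)-Ms\|\le\varepsilon\|s\|\qquad\text{for all }M\in\partial^*f(z+s). \tag{2}$$

The operator $f$ is

(a) *semismooth at $z$* if for every $\varepsilon>0$ there is $\delta>0$ such that (2) holds whenever $\|s\|<\delta$;

(b) *semismooth of order $\nu\in(0,1]$ at $z$* if the left-hand side of (2) is $O(\|s\|^{1+\nu})$ as $s\to0$, uniformly in $M\in\partial^*f(z+s)$;

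(c) *uniformly semismooth on an open set $V$* if for every $\varepsilon>0$ there is $\delta>0$ such that (2) holds whenever $z,z+s\in V$ and $\|s\|<\delta$.

At an iterate $z_k$, the Newton direction $s_k$ is determined by

$$M_ks_k=-f(z_k),\qquad M_k\in\partial^*f(z_k), \tag{3}$$

where the choice of $M_k$ is arbitrary. We keep the regularity condition [6, Assumption 2.3].

**Assumption 2.2** (Uniformly bounded inverses). The operators $M_k$ are invertible, and there is $C>0$ with $\|M_k^{-1}\|\le C$ for all $k$.

Writing $r_k:=\|f(z_k)\|$, we therefore have

$$\|s_k\|\le Cr_k. \tag{4}$$

## 3. Globalization

For the merit function $\Theta=\frac12\|f\|^2$, the Armijo test of [6] for a step size $t$ is

$$\Theta(z_k+ts_k)\le\Theta(z_k)+\sigma t\,(f(z_k),M_ks_k)_{Z^*}.$$

By (3) the inner product equals $-r_k^2$. Thus [6, Algorithm 3.3] takes the following form.

**Algorithm 3.1** (Semismooth Newton method with line search). Let $z_0\in Z$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. For $k=0,1,\dots$, until a stopping criterion is met:

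(i) Select $M_k$ and compute $s_k$ from (3).

(ii) Let $\alpha_k$ be the first number $t$ in the list $1,\beta,\beta^2,\dots$ that satisfies

$$\|f(z_k+ts_k)\|^2\le(1-2\sigma t)\,r_k^2. \tag{5}$$

(iii) Put $z_{k+1}=z_k+\alpha_ks_k$.

As in [6], the theorems concern an infinite sequence generated by the algorithm. Termination of the individual line searches is discussed in Remark 3.5. We abbreviate $q:=\sqrt{1-2\sigma}\in(0,1)$.

**Theorem 3.2** (Global convergence). *Let Algorithm 3.1 generate an infinite sequence $\{z_k\}$, and let Assumption 2.2 hold. Then $\{z_k\}$ converges strongly to some $\bar z\in Z$. Moreover:*

(a) *If $\sum_k\alpha_k=\infty$, in particular if $\alpha_k\not\to0$, then $f(\bar z)=0$.*

(b) *If $f$ is uniformly semismooth on a neighbourhood of $\bar z$, then $\alpha_k=1$ for all large $k$, and $f(\bar z)=0$.*

*Proof.* By (5), $r_{k+1}\le\sqrt{1-2\sigma\alpha_k}\,r_k\le r_k-\sigma\alpha_kr_k$. Together with (4), summation gives

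$$\sum_k\|z_{k+1}-z_k\|\le C\sum_k\alpha_kr_k\le\frac{Cr_0}{\sigma}. \tag{6}$$

Hence $\{z_k\}$ is a Cauchy sequence and has a limit $\bar z$.

(a) The residuals $r_k$ decrease to $\|f(\bar z)\|$. If this number is positive, then (6) forces $\sum_k\alpha_k<\infty$.

(b) Suppose that $\alpha_k<1$ for infinitely many $k$, and consider only these indices. The step size $t_k:=\alpha_k/\beta\le1$ was tested and rejected. The corresponding trial points satisfy

$$y_k:=z_k+t_ks_k=z_k+\beta^{-1}(z_{k+1}-z_k)\to\bar z.$$

For large $k$ we may therefore use (2) with $\varepsilon=q/C$, base point $z=y_k$ and increment $s=z_k-y_k=-t_ks_k$. Since $z+s=z_k$, the choice $M=M_k$ is admissible, and $M_ks=t_kf(z_k)$ by (3). With (4) we obtain

$$\|(1-t_k)f(z_k)-f(y_k)\|\le\frac qC\,t_k\|s_k\|\le t_kq\,r_k.$$

The triangle inequality and the convexity of the square give

$$\|f(y_k)\|^2\le(1-t_k+t_kq)^2r_k^2\le(1-t_k+t_kq^2)\,r_k^2=(1-2\sigma t_k)\,r_k^2.$$

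So $t_k$ satisfies (5), a contradiction. Thus $\alpha_k=1$ for all large $k$, and (a) yields $f(\bar z)=0$. ∎

Since the whole sequence is already known to converge, the rate can be read off directly, without a local convergence theorem or an induction.

**Theorem 3.3** (Transition to superlinear convergence). *Let Algorithm 3.1 generate an infinite sequence $\{z_k\}$, and let Assumption 2.2 hold. Suppose that the limit $\bar z$ is a zero of $f$ and that $f$ is semismooth at $\bar z$. Then $\alpha_k=1$ for all large $k$, and*

$$\|z_{k+1}-\bar z\|=o(\|z_k-\bar z\|),\qquad r_{k+1}=o(r_k).$$

*If $f$ is semismooth of order $\nu$ at $\bar z$, then $\|z_{k+1}-\bar z\|=O(\|z_k-\bar z\|^{1+\nu})$.*

*Proof.* Put $e_k:=\|z_k-\bar z\|$ and $d_k:=\|z_k+s_k-\bar z\|$. By (3), Assumption 2.2 and semismoothness at the zero $\bar z$,

$$d_k\le C\,\|f(z_k)-f(\bar z)-M_k(z_k-\bar z)\|=o(e_k). \tag{7}$$

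Hence $e_k\le\|s_k\|+d_k\le Cr_k+e_k/2$ for large $k$, that is, $e_k\le2Cr_k$. If $L$ is a Lipschitz constant of $f$ near $\bar z$, it follows that, for large $k$,

$$\|f(z_k+s_k)\|\le Ld_k=o(r_k).$$

Eventually the left-hand side is at most $qr_k$, which is (5) with $t=1$. From then on $\alpha_k=1$, so $e_{k+1}=d_k=o(e_k)$ and $r_{k+1}=o(r_k)$. Under semismoothness of order $\nu$, the bound in (7) is $O(e_k^{1+\nu})$. ∎

This completes the proof of the main results. It uses only norms and the completeness of $Z$, so it also applies to operators between Banach spaces with (5) as the acceptance test.

**Remark 3.4** (The theorems of [6]). In [6], $\bar z$ is an accumulation point, say $z_{k_j}\to\bar z$. It therefore equals the limit in Theorem 3.2, and the assertions of [6] follow.

- Theorem 3.4(a) of [6] asserts $f(\bar z)=0$ when $\liminf_j\alpha_{k_j}>0$. This is contained in Theorem 3.2(a).
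- Theorem 3.4(b) of [6] asserts $f(\bar z)=0$ when $\liminf_j\alpha_{k_j}=0$ and $f$ is uniformly semismooth near $\bar z$. Theorem 3.2(b) gives this conclusion with no condition on the step sizes. It also shows that, under these hypotheses, vanishing step sizes cannot actually occur.
- Theorem 3.5 of [6] asserts eventual full steps and superlinear convergence, respectively order $1+\nu$, when $\bar z$ is a zero and $f$ is semismooth, respectively semismooth of order $\nu$. This is contained in Theorem 3.3.

Each of these statements in [6] also requires all or part of the Hadamard-like continuity condition [6, Assumption 3.1], which we have not used.

**Remark 3.5** (Termination of the line search). Part (a) of that condition is also used in [6] to justify step (ii) of the algorithm. It asks for $\bar\varepsilon\in[0,1)$ and operators $M_{k,t}\in\partial^*f(z_k+ts_k)$ with

$$\lim_{t\downarrow0}\|(M_{k,t}-M_k)s_k\|=\bar\varepsilon\,r_k. \tag{8}$$

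Let $r_k>0$ and let $f$ be semismooth at $z_k$. Then (2) and (3) give

$$f(z_k+ts_k)=(1-t)f(z_k)+t(M_{k,t}-M_k)s_k+o(t),$$

so (8) implies

$$\|f(z_k+ts_k)\|^2\le\bigl(1-2(1-\bar\varepsilon)t\bigr)r_k^2+o(t).$$

Thus $s_k$ is a descent direction for $\Theta$, and the line search terminates if $\bar\varepsilon<1-\sigma$. The weaker bound $\bar\varepsilon<1$ used in [6] does not guarantee termination; see Section 4.1. This does not affect the convergence theorems, in which the sequence is given.

**Remark 3.6** (Strength of uniform semismoothness). Let $f$ be uniformly semismooth on $V$, and let $x\in V$ and $M\in\partial^*f(x)$. Taking $z=x+h$ and $s=-h$ in (2) gives

$$\|f(x+h)-f(x)-Mh\|=o(\|h\|).$$

Hence $f$ is Fréchet differentiable on $V$, with $\partial^*f(x)=\{f'(x)\}$. For certain projectors this implication is noted in [6], with reference to [10]. It holds for every $f$. Consequently Theorem 3.2(b), like its counterpart in [6], covers only limits near which $f$ is differentiable. Theorems 3.2(a) and 3.3 have no such restriction.

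## 4. Examples

In both examples $Z=\mathbb R$, the function $f$ is piecewise affine with one kink, and $\partial^*f$ is Clarke's generalized derivative. For each fixed $z$, the left-hand side of (2) vanishes for small $s$. So $f$ is semismooth everywhere.

### 4.1. A descent direction without an admissible step size

Let $f(z)=1+\max\{z,\sigma z\}$. All generalized derivatives lie in $[\sigma,1]$, so their inverses are uniformly bounded. Choose $z_0=0$ and $M_0=1$. Then $r_0=1$, $s_0=-1$, and (8) holds with $\bar\varepsilon=1-\sigma$. However,

$$|f(z_0+ts_0)|^2=(1-\sigma t)^2>1-2\sigma t\qquad\text{for all }t>0.$$

Every step size is rejected, so the bound $\bar\varepsilon<1-\sigma$ in Remark 3.5 is sharp.

### 4.2. A limit that is not a solution

Let $f(z)=1+|z|$ and $\beta=1/2$, and let $z_0\in(0,1)$ be irrational. Suppose that $z_k$ is irrational with $|z_k|<1$. Then $M_k=\operatorname{sgn}z_k$ and $s_k=-z_k-\operatorname{sgn}z_k$. Condition (8) holds with $\bar\varepsilon=0$, so the line search terminates. The full step has residual $2>r_k$ and is rejected. Hence $\alpha_k$ is a rational number in $(0,1)$, and

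$$z_{k+1}=(1-\alpha_k)z_k-\alpha_k\operatorname{sgn}z_k$$

is again irrational. By (5), $|z_{k+1}|<|z_k|<1$.

The algorithm thus generates an infinite sequence, and Assumption 2.2 holds with $C=1$. The sequence converges by Theorem 3.2, but $f$ has no zero. Therefore uniform semismoothness in Theorem 3.2(b) cannot be replaced by semismoothness at every point, even if (8) holds at every iterate.
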